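# The Limits of Synchrony: Resistive Losses Can Split Large Power Networks of Identical Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear theory predicts that $N$ identical generators subject to white noise of normalized intensity $\varepsilon$ dissipate the power $\alpha\varepsilon(N-1)$ in staying synchronized, whatever the topology. Here $\alpha$ is the lines' ratio of resistance to reactance. We study the nonlinear swing equations of an unloaded, constant-voltage network whose generators must supply these losses. Our results concern the limit $\varepsilon\to0$. They hold with high probability, starting from synchrony, for times exponential in a power of $1/\varepsilon$.

A bounded-degree network of identical lines with resistance diameter $R$ stays synchronized, and obeys the linear prediction, if $NR^2\le\varepsilon^{-2+\gamma}$ for a fixed $\gamma>0$. For small fixed $\alpha$, the exponent $2$ is sharp. The losses of an expander contain a second-order term that depends on its topology, so two different expanders tend to run at different frequencies. For two expanders of equal size, joined by a tie line that satisfies an explicit strength bound, we find the size at which the tie starts to slip. This size is of order $1/(\alpha\varepsilon^2)$, and the failure occurs even when all generators and lines are identical.

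## I. Introduction

Distributed generation is greatly increasing the number of machines that a grid must keep in step. Machines are kept in step by exchanging power, and these exchanges heat the lines. It is therefore natural to ask whether the mechanism continues to work as the network grows.

Bamieh and Gayme [1] computed the dissipated power as an $H^2$ norm of the linearized swing equations. For identical generators and a uniform ratio of resistance to reactance, this *price of synchrony* is proportional to $N-1$ and independent of topology. They suggested that synchronization by power flows may not be scalable. The linear model cannot decide this, because in it the cost per generator is bounded and synchrony is never lost. Extensions to nonuniform parameters [2], voltage dynamics [3] and lossy operating points [4] are also linear.

For nonlinear lossy networks without noise, there are sufficient conditions for synchronization [5] and studies of multistability [6], [7]. Desynchronization by weak noise is usually treated as a rare escape over a barrier [8]. In the physics of oscillators, noise is known to shift collective frequencies [9]. Noisy oscillator lattices have also been related to the Kardar–Parisi–Zhang equation, and a desynchronizing instability has been seen in simulations [10]. We know of no earlier theorem that identifies the network size at which the linear prediction of synchrony fails.

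In the present paper the losses remain in the dynamics, and the network grows as the noise intensity $\varepsilon$ decreases. We consider unloaded networks of identical generators with constant voltages, over a horizon exponential in a power of $1/\varepsilon$. There are three results.

1. For identical lines and bounded degree, the linear theory is correct when $NR^2\le\varepsilon^{-2+\gamma}$ (Theorem 1). Square meshes, balanced trees and expanders have $R=O(\log N)$, so for them this covers sizes up to almost $\varepsilon^{-2}$.
2. For small $\alpha$, a bounded-degree expander with $n$ buses, where $n$ is of order $1/(\alpha\varepsilon^2)$, dissipates on average
$$\alpha\varepsilon(n-1)+\tfrac14\alpha\varepsilon^2\sum_eR_e^2+O(\alpha),$$
where $R_e$ is the effective resistance across line $e$ (Proposition 1).
3. Join two such areas of equal size by a tie of limited strength. Up to an arbitrarily small margin, they remain synchronized exactly when the tie can carry half the difference of their losses (Theorem 2). A version with identical lines shows that the exponent in Theorem 1 is sharp (Corollary 1).

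The mechanism is as follows. An area pays for its losses by running slightly slow. By the invariance found in [1], all areas slow down equally to first order. To second order they do not, and the tie must carry a difference that is proportional to their size. Once this exceeds its capacity, the areas drift apart steadily, without any rare fluctuation.

The main tool is an exponential change of variables. The Cole–Hopf substitution is classical for first-order phase equations [11], [12]. We use a version with an inertial correction that cancels the quadratic loss terms on any graph. Reducing a well-connected area to a single angle is the idea of slow coherency [13].

Section II defines the model, Section III derives and interprets the results, and Section IV gives examples. Section V concludes. Two lemmas on the linear system are proved in the Appendix.

## II. Problem Formulation

Consider a connected network of $N$ buses, each of degree at most $d$. Each bus has unit voltage magnitude and a generator with inertia $M$ and damping $\beta$. Each line has susceptance $b$ and conductance $\alpha b$. With independent Brownian motions $W_x$, the swing equations are
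$$M\ddot\theta_x+\beta\dot\theta_x=-b\sum_{y\sim x}\big[\sin(\theta_x-\theta_y)+\alpha(1-\cos(\theta_x-\theta_y))\big]+\sigma\dot W_x .$$
Measure time in units of $\beta/b$ and power in units of $b$. Put $m=Mb/\beta^2$ and $\varepsilon=\sigma^2/(2\beta b)$. Then
$$d\theta=\omega\,dt,\qquad m\,d\omega=(-\omega+F)\,dt+\sqrt{2\varepsilon}\,dW,\tag{1}$$
$$F_x=\sum_{y\sim x}\sin\eta_{xy}-\alpha Q_x+p_x,\qquad Q_x=\sum_{y\sim x}(1-\cos\eta_{xy}),\qquad \eta_{xy}=\theta_y-\theta_x .$$
The term $p$ is power received from outside, and vanishes for an isolated network. Angles are real numbers, and $\theta(0)=\omega(0)=0$. The total resistive loss is $P=\alpha\sum_xQ_x$.

**Notation.** Write $\nabla_{xy}\psi=\psi_y-\psi_x$. For antisymmetric $J$, write $(\operatorname{div}J)_x=\sum_{y\sim x}J_{xy}$. The Laplacian $L=-\operatorname{div}\nabla$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2d$ and orthonormal eigenvectors $\psi_i$. A bar denotes the average over buses. Products of vectors are entrywise, $\|\cdot\|$ is the Euclidean norm, and $\|f\|_{-1}^2=f^{\mathsf T}L^+f$.

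Let $R_{xy}$ be the effective resistance in the graph with unit weights, and let $R=\max(1,\max_{x,y}R_{xy})\le N$. Since $L^+_{xx}\le R$, we have
$$\operatorname{tr}L^+\le NR,\quad \|\psi-\bar\psi\|_\infty\le\sqrt R\,\|\nabla\psi\|,\quad \|f\|_{-1}\le\sqrt R\,\|f\|_1,\quad \|\operatorname{div}J\|_{-1}\le\|J\|.\tag{2}$$
We also use Foster's identity $\sum_eR_e=N-1$, where the sum is over lines.

**The linear model.** Replacing $F$ by $-L\theta$ gives the model of [1]. Drive it with the same noise, starting from rest. Let $X$ be its angles minus their average, and let $V$ be its velocities. Its loss is $\alpha\|\nabla X\|^2$, whose mean tends to $\alpha\varepsilon(N-1)$ as $t\to\infty$.

The errors $Y=\theta-\bar\theta-X$ and $Z=\omega-V$ start at zero and satisfy
$$\dot Y=Z-\bar Z,\qquad m\dot Z=-Z-LY+h,\qquad h=\operatorname{div}(\sin\eta-\eta)-\alpha Q+p.\tag{3}$$

A statement holds *with overwhelming probability* (w.o.p.) if the following is true for some $c>0$ and all $\varepsilon\le\varepsilon_0$: with probability at least $1-\exp(-\varepsilon^{-c})$, it holds at all times up to $\exp(\varepsilon^{-c})$. The numbers $c$ and $\varepsilon_0$ depend only on the parameters declared fixed, and not otherwise on the graph.

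*Remark 1.* The conductance terms in (1) are quadratic in the angle differences. The model of [1] is therefore the exact linearization of (1), and the synchronous state is linearly stable at every size.

## III. System Performance

We need two facts about the linear model. Their constants depend on $m$ and $d$. Let $k_\ell$ solve $m\ddot k+\dot k+\ell k=0$ with $k(0)=0$ and $\dot k(0)=1/m$.

**Lemma 1.** *For $0<\ell\le2d$, we have $|k_\ell(t)|\le Ce^{-c\ell t}$. If $m\ddot y+\dot y+Ly=f\perp\mathbf 1$ and $y$ starts from rest, then $\|\nabla y\|+\|\dot y\|$ is bounded by each of*
$$C\log(2NR)\sup_{s\le t}\|f(s)\|_{-1}\qquad\text{and}\qquad C\Big(\int_0^t\|f\|^2ds\Big)^{1/2}.$$
*The first bound also holds for $\|\nabla y\|$ if $\dot y+Ly=f$ and $y(0)=0$. For $i\ge2$,*
$$\operatorname{Var}\langle\psi_i,X(t)\rangle=\frac{\varepsilon}{\lambda_i}(1-a_i(t)),\qquad 0\le a_i(t)\le\min(1,Ce^{-c\lambda_it}).\tag{4}$$

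Define $q_x=\frac12\sum_{y\sim x}(\nabla_{xy}X)^2$ and $G_x=-q_x(LX)_x$.

**Lemma 2.** *Let $N\le\varepsilon^{-3}$, and let $K=\varepsilon^{-c_1}$ with $c_1>0$ fixed. The following hold w.o.p.*

*(a) $\|\nabla X\|_\infty,\|V\|_\infty\le K\sqrt\varepsilon$ and $\|X\|_\infty\le K\sqrt{\varepsilon R}$. Moreover,*
$$\|q-\mathbb Eq\|_{-1}\le K\varepsilon\sqrt{NR},\qquad \|G\|_{-1}+\sqrt R\,\Big|\sum_xG_x\Big|\le K\varepsilon^{3/2}\sqrt{NR}.$$

*(b) If $\lambda_2$ has a fixed positive lower bound, then each of $\sum_e(\nabla_eX)^4$, $\sum_xX_x^4$ and $\sum_xV_x^4$ is within $K\varepsilon^2\sqrt N$ of its mean.*

*(c) If $\mathcal M$ is a continuous martingale with $d\langle\mathcal M\rangle\le a\,dt$, and $0<\ell\le2d$, then for $s\le t$,*
$$|\mathcal M(t)-\mathcal M(s)|\le K\sqrt{a(1+t-s)},\qquad \sqrt\ell\,\Big|\int_0^te^{-\ell(t-s)}d\mathcal M(s)\Big|\le K\sqrt a .$$

### A. A Change of Variables

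Let $\varphi=\theta+m\omega$, so that $d\varphi=F\,dt+\sqrt{2\varepsilon}\,dW$. Summing over the buses gives
$$N\,d\bar\varphi=\Big(\sum_xp_x-P\Big)dt+\sqrt{2\varepsilon}\sum_xdW_x.\tag{5}$$
Define
$$u=e^{-\alpha\varphi},\qquad U=u\,(1+\tfrac12\alpha^2mQ).$$
Since $Q$ is differentiable in time, Itô's formula gives
$$dU=-\alpha(D-\alpha\varepsilon U)\,dt-\alpha\sqrt{2\varepsilon}\,U\,dW,\qquad D=u\,(F-\tfrac12\alpha m\dot Q)+\tfrac12\alpha^2m\,uQF .$$

On a line $xy$, put
$$\delta=\nabla\varphi,\quad \tau=\tanh(\alpha\delta/2),\quad \tilde u=\tfrac12(u_x+u_y),\quad w=\alpha(1-\cos\eta)+\tfrac12\alpha(\delta-\eta)\sin\eta .$$
We have $m\dot\eta=\delta-\eta$ and $u_x=\tilde u(1+\tau)$. The line therefore contributes $\tilde u(1+\tau)(\sin\eta-w)$ to the first term of $D_x$.

Exchanging $x$ and $y$ changes the signs of $\tau$ and $\sin\eta$, and preserves $\tilde u$ and $w$. Separating the antisymmetric and symmetric parts gives the exact identity
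$$D=\operatorname{div}J+up+r,\qquad J=\tilde u\,(\sin\eta-\tau w),\tag{6}$$
$$r_x=\sum_{y\sim x}\tilde u\Big[\big(\tau-\tfrac12\alpha\delta\big)\sin\eta+\alpha\big(\tfrac12\eta\sin\eta-1+\cos\eta\big)\Big]+\tfrac12\alpha^2m\,u_xQ_xF_x.\tag{7}$$
The square bracket equals
$$-\alpha\eta^4/24+O(\alpha\eta^6+\alpha^3|\delta|^3|\eta|).\tag{8}$$
Thus, when $p=0$, the source $r$ contains no quadratic term.

Define the collective angle $\Theta$ by $e^{-\alpha\Theta}=\bar U$. **From now on, $u,\tilde u,U,D,J$ and $r$ are divided by $\bar U$.** Then $u=e^{-\alpha(\varphi-\Theta)}$, $\sum_xU_x=N$, and (6) and (7) are unchanged. With $v=(1-U)/\alpha$, Itô's formula yields
$$N\,d\Theta=\Big[\sum_x(u_xp_x+r_x)-\alpha\varepsilon\Big(N-\frac{\|U\|^2}{N}\Big)\Big]dt+\sqrt{2\varepsilon}\,\langle U,dW\rangle,\tag{9}$$
$$dv=\Big[D-\bar DU+\frac{2\alpha\varepsilon}{N}U\Big(U-\frac{\|U\|^2}{N}\Big)\Big]dt+\sqrt{2\varepsilon}\,U\Big(dW-\frac{\langle U,dW\rangle}{N}\Big).\tag{10}$$

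### B. The Range of the Linear Theory

Fix $m,\alpha>0$, $d$ and $\gamma\in(0,\frac12]$. Let $p=0$ and $NR^2\le\varepsilon^{-2+\gamma}$. Put
$$\nu=\varepsilon^{\gamma/8},\qquad B=\nu^{-3}\varepsilon\sqrt{NR},\qquad \lambda_*=\nu^{-4}\varepsilon,\qquad K=\varepsilon^{-\gamma/100}.$$
The size assumption and $R^3\le NR^2$ give
$$\sqrt R\,B\le\nu,\qquad\sqrt{\varepsilon R}\le\nu^4,\qquad\sqrt{\lambda_*}\le\nu,\qquad\sqrt{\lambda_*\varepsilon NR}=\nu B.\tag{11}$$
Write $a\prec a'$ if $|a|\le CK^ka'$, where $k$ never exceeds $10$. Note that $K^{10}\nu\to0$.

Stop the process when $\mathcal E=\|\nabla Y\|+\|Z\|$ reaches $B$ or a bound in Lemma 2(a) fails. We will show that w.o.p. $\mathcal E\prec\nu B$ up to that time, so that $\mathcal E$ cannot reach $B$.

*Preliminary bounds.* Define
$$\zeta_x=|\omega_x|+\sum_{y\sim x}(|\eta_{xy}|+|\omega_y|),\qquad z_x=|Z_x|+\sum_{y\sim x}(|\nabla_{xy}Y|+|Z_y|).$$
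Then $\|z\|\le CB$ and $\zeta_x\prec\sqrt\varepsilon+z_x$. Hence
$$\|\zeta\|_\infty\prec\nu,\qquad \sqrt R\,\|\zeta^2\|\prec\sqrt R\,(\varepsilon\sqrt N+B^2)\le2\nu B.\tag{12}$$

By (2), $\|Y\|_\infty\le\nu$. Therefore $\|\varphi-\bar\theta\|_\infty\prec\nu$ and $\Theta-\bar\theta\prec\nu$. With $\hat Y=Y+\bar\theta-\Theta$, it follows that
$$\|\hat Y\|_\infty\prec\nu,\qquad |u_x-e^{-\alpha\hat Y_x}|+|U_x-e^{-\alpha\hat Y_x}|\prec\sqrt{\varepsilon R}+z_x.\tag{13}$$
In particular, $u_x,U_x\in[\frac12,2]$.

Let $\Pi$ be the projection onto the eigenvectors with $\lambda_i\le\lambda_*$, including the constant one. We control the remaining, fast, modes by (3), and the slow modes by (10).

*Fast modes.* The identity $q=X\,LX-\frac12L(X^2)$ and (4) give
$$\mathbb Eq=\varepsilon(1-1/N)\mathbf 1-\varepsilon A-\tfrac12L\,\mathbb E[X^2],\qquad A_x(t)=\sum_{i\ge2}\psi_i(x)^2a_i(t).$$
Also,
$$Q_x=\mathbb Eq_x+(q_x-\mathbb Eq_x)+\sum_{y\sim x}\nabla_{xy}X\,\nabla_{xy}Y+O(z_x^2+\zeta_x^4).$$
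The constant vector is annihilated by $I-\Pi$. The other terms of $h$ are bounded as follows.

- $\|\operatorname{div}(\sin\eta-\eta)\|_{-1}\le C\|\zeta^2\|\prec\nu B$.
- $\|q-\mathbb Eq\|_{-1}\prec\nu^3B$ by Lemma 2(a).
- $\|L\,\mathbb E[X^2]\|_{-1}=\|\nabla\mathbb E[X^2]\|\le C\nu^3B$, since $|\mathbb E(X_y-X_x)(X_y+X_x)|\le2\varepsilon\sqrt R$ on each line.
- The cross term has Euclidean norm $\prec\sqrt\varepsilon B$. Its fast part therefore has $\|\cdot\|_{-1}$ norm $\prec\sqrt{\varepsilon/\lambda_*}\,B=\nu^2B$.
- The remainder has $\|\cdot\|_{-1}$ norm at most $C\sqrt R\,(B^2+\|\zeta^2\|^2)\prec\nu B$.
- Since $0\le A_x\le1$, we have $\int_0^\infty\|\varepsilon A\|^2dt\le C\varepsilon^2\operatorname{tr}L^+\le C(\nu^3B)^2$.

Apply the second bound of Lemma 1 to the last term, and the first bound to all the others. This gives
$$\|\nabla(I-\Pi)Y\|+\|(I-\Pi)Z\|\prec\nu B.\tag{14}$$

*Slow modes.* On a line $xy$, up to errors $O(\zeta_x^2+\zeta_y^2)$, we have
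$$J=\tilde u\eta,\qquad\nabla v=\tilde u\delta,\qquad\nabla(u\omega)=\tilde u\nabla\omega.$$
Hence $J=\nabla v-m\nabla(u\omega)+J'$ with $\|J'\|\prec\nu B$. Since $\bar D=\bar r$, the drift in (10) is $-Lv+h'$, where
$$h'=mL(u\omega)+\operatorname{div}J'+r-\bar rU+O(\varepsilon/N).$$

We claim that $\|\Pi h'\|_{-1}\prec\nu B$. The second and last terms satisfy this bound by (2). For the first term, (11) gives
$$\|\Pi L(u\omega)\|_{-1}\le\sqrt{\lambda_*}\,\|u\omega\|\prec\sqrt{\lambda_*}\,(\sqrt{\varepsilon N}+B)\le2\nu B.$$

It remains to treat $r-\bar rU$. Expansion shows that
$$Q_xF_x-G_x\prec\varepsilon z_x+z_x^3+\zeta_x^4.$$
By (7), (8) and (13), we can therefore write $r=\frac12\alpha^2m\,e^{-\alpha\hat Y}G+r'$, where
$$\sqrt R\,\|r'\|_1\prec\sqrt R\,\big(\|\zeta^2\|^2+\varepsilon\sqrt NB+B^3+\varepsilon^2N\sqrt R\big)\prec\nu B.$$
Let $\psi$ be any vector with $\|\nabla\psi\|\le1$ and $\|\psi\|_\infty\le\sqrt R$. The vector $\psi'=\psi e^{-\alpha\hat Y}$ satisfies $\|\nabla\psi'\|\le C(1+\sqrt RB)\le C$ and $\|\psi'\|_\infty\le C\sqrt R$. By Lemma 2(a),
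$$|\langle\psi',G\rangle|\le\|\nabla\psi'\|\,\|G\|_{-1}+\|\psi'\|_\infty\Big|\sum_xG_x\Big|\prec\nu B.$$
Thus $\langle\psi,r\rangle\prec\nu B$ for all such $\psi$. Taking the supremum over $\psi\perp\mathbf 1$ gives $\|r\|_{-1}\prec\nu B$. Taking $\psi=\sqrt R\,\mathbf 1$ gives $\|\bar rU\|_{-1}\le\sqrt R\,|\sum_xr_x|\prec\nu B$. This proves the claim.

The component of the stopped noise in (10) along any $\psi_i$ has quadratic variation at most $C\varepsilon\,dt$. The number of nonconstant slow modes is at most $\lambda_*\operatorname{tr}L^+\le\lambda_*NR$. Since $v(0)=0$, Duhamel's formula and Lemmas 1 and 2(c) give, w.o.p.,
$$\|\nabla\Pi v\|\prec\nu B+\sqrt{\varepsilon\lambda_*NR}=2\nu B.$$

To return to $Y$, put $v^0=(1-e^{-\alpha\hat Y})/\alpha$. By (13) and (11),
$$\|\nabla\Pi(v-v^0)\|\prec\sqrt{\lambda_*}\,(\sqrt{\varepsilon NR}+B)\le2\nu B,\qquad \|\nabla(v^0-Y)\|\le C\|\hat Y\|_\infty\|\nabla Y\|\prec\nu B.$$
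Hence $\|\nabla\Pi Y\|\prec\nu B$. The equation for $Z$ in (3), together with $\|h\|\le C\|\zeta^2\|$, then gives
$$\|\Pi Z(t)\|\le\sup_{s\le t}\big(\|L\Pi Y\|+\|h\|\big)\prec\nu B.$$

Combining these bounds with (14) proves $\mathcal E\prec\nu B$. So w.o.p. the process is never stopped. Finally, (11) implies $B\le\nu\sqrt{\varepsilon N}$, and therefore
$$\big|P/\alpha-\|\nabla X\|^2\big|\le2\|\nabla X\|B+B^2+C\|\zeta^2\|^2\prec\nu\varepsilon N.$$
We have proved the following.

**Theorem 1.** *Fix $m,\alpha>0$, $d$ and $\gamma\in(0,\frac12]$. Consider any isolated connected network of identical lines, with degrees at most $d$ and $NR^2\le\varepsilon^{-2+\gamma}$. There is $c>0$, depending only on the fixed parameters, such that w.o.p.*
$$\max_{x,y}|\theta_x-\theta_y|\le\varepsilon^c,\qquad \big|P-\alpha\|\nabla X\|^2\big|\le\alpha\varepsilon^{1+c}N.$$

### C. The Price of Synchrony to Second Order

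Fix $m$, $d$, $\lambda\in(0,2d]$, $\gamma\in(0,\frac12]$ and $\Lambda\ge1$. Let
$$\Gamma=\int_0^\infty\sup_{\lambda\le\ell\le2d}|k_\ell(t)|\,dt,$$
which is finite by Lemma 1. Fix $\kappa>0$ such that
$$\Gamma\kappa\le\gamma/20,\qquad d\,\Gamma^3\kappa^2\le1/200.\tag{15}$$

An *area* is a network of identical lines with $n$ buses, degrees at most $d$, and
$$\lambda_2\ge\lambda,\qquad 1/\varepsilon\le n\le\Lambda/(\alpha\varepsilon^2).$$
Suppose that it receives, at one bus, an arbitrary continuous adapted power $p(t)$ with $|p|\le\kappa(1+2\alpha)$. All graph quantities refer to the area alone. Define
$$\rho=\frac1n\sum_eR_e^2,\qquad \mathcal P=\alpha\varepsilon(n-1)+\tfrac14\alpha\varepsilon^2n\rho .$$

We take $\alpha$ small and fixed, and let $\varepsilon\to0$. From here on, **the constants $C$ and those in $O(\cdot)$ do not depend on $\alpha$**. The terms $o(1)$ are uniform in time.

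We work on the event of Lemma 2(a),(b), with $K=\varepsilon^{-1/10}$, and stop all martingales if one of these bounds fails. Let $\xi_x$ be the sum of $|X|+|V|$ over $x$ and its neighbors. Redefine $z_x$ as the same sum of $|Y|+|Z|$. Then
$$\|\xi\|_\infty=o(1),\qquad\sum_x\xi_x^4\le C/\alpha,\qquad\sum_xG_x=o(1).\tag{16}$$

*The area stays coherent.* Suppose that $\|Y\|\le3\Gamma\kappa$ up to time $t$. We use
$$|\sin\eta-\eta|\le\tfrac23(|\nabla X|^3+|\nabla Y|^3),\qquad |\nabla_{xy}Y|^3\le4(|Y_x|^3+|Y_y|^3).$$
With (15) and (16), these give
$$\|\operatorname{div}(\sin\eta-\eta)\|\le\tfrac{16}3d\,\|Y\|^3+o(1)\le0.72\,\kappa+o(1).$$
Also $\|\alpha Q\|\le C\alpha(\|\xi^2\|+1)\le C\sqrt\alpha$. Hence $\|h\|\le2\kappa$ for small $\alpha$.

Since $Y(t)=\int_0^tk_L(t-s)(h-\bar h)\,ds$, we obtain $\|Y(t)\|\le2\Gamma\kappa$. By continuity, this bound holds throughout. Equation (3) then gives $\|Z\|\le C$, so $\|z\|\le C$.

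The bus average of $\xi+z$ is $o(1)$, so $\Theta-\bar\theta=o(1)$ and $\bar\varphi-\bar\theta=o(1)$. Consequently,
$$\|\theta-\Theta\|_\infty\le\gamma/8,\qquad u_x,\,U_x=1+O(\alpha).\tag{17}$$

*The total source.* First consider the last term of (7). At every bus,
$$Q_xF_x=G_x+Q_xp_x+O(\xi_x^2z_x+z_x^3+\xi_x^4),\qquad u_x=e^{\alpha(\Theta-\bar\theta)}\big(1+O(\xi_x+z_x)\big).$$
By (16) and Hölder's inequality, $\sum_xu_xQ_xF_x=O(1/\alpha)$. This term therefore contributes $O(\alpha)$ to $\sum_xr_x$.

For the remaining terms, (16) gives
$$\sum_e(\eta_e^4+\delta_e^4)\le C/\alpha,\qquad\sum_e\eta_e^6\le C,\qquad\Big|\sum_e\eta_e^4-\sum_e(\nabla_eX)^4\Big|\le C(\|\xi^3\|\,\|z\|+\|z\|^4)\le C.$$
Each line occurs twice in $\sum_xr_x$. Hence (8) and (17) imply
$$\sum_xr_x=-\frac\alpha{12}\sum_e(\nabla_eX)^4+O(\alpha).$$
By (4), $\nabla_eX$ is a centered Gaussian variable with variance $\varepsilon R_e(1+O(e^{-ct}))$. Also $\rho\le1$, by $R_e\le1$ and Foster's identity. Lemma 2(b) now gives
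$$\sum_xr_x=-\tfrac14\alpha\varepsilon^2n\rho+O(\alpha+e^{-ct}).$$

Substituting in (9), we obtain
$$n\,d\Theta=\big[p-\mathcal P+O(\alpha+e^{-ct})\big]dt+d\mathcal M,\qquad d\langle\mathcal M\rangle\le C\varepsilon n\,dt.$$
By Lemma 2(c), w.o.p.
$$|\mathcal M(t)-\mathcal M(s)|\le\alpha(1+t-s)+CK^2\varepsilon n/\alpha=\alpha(t-s)+o(n).$$
The martingale in (5) obeys the same bound. Subtracting (5), and using $\Theta-\bar\varphi=o(1)$, gives
$$\int_0^t(P-\mathcal P)\,ds=O(\alpha t)+o(n).$$
We collect these conclusions.

**Proposition 1.** *Fix $m,d,\lambda,\gamma,\Lambda$ and $\kappa$ satisfying (15). There is $\alpha_0>0$ such that, for each fixed $\alpha\in(0,\alpha_0]$, an area receiving power $|p|\le\kappa(1+2\alpha)$ at one bus satisfies w.o.p. both (17) and*
$$\Theta(t)-\Theta(s)=\frac1n\int_s^t\big[p-\mathcal P+O(\alpha)\big]\,dt'+o(1)\qquad(s\le t).\tag{18}$$
*For $t\ge\varepsilon^{-3}$, its average loss over $[0,t]$ is w.o.p. $\mathcal P+O(\alpha)$.*

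### D. The Size Threshold

Join two areas, each with $n$ buses, by one tie line of susceptance $\kappa b$ and conductance $\alpha\kappa b$. Label the areas so that $\rho_1\ge\rho_2$. Let $\chi$ be the angle at the tie's end in area 2 minus the angle at its end in area 1. The areas receive the powers
$$p_{1,2}=\pm\kappa\sin\chi-\alpha\kappa(1-\cos\chi),$$
so Proposition 1 applies to both.

Put $\Phi=\Theta_2-\Theta_1$. By (17) and (18), $|\chi-\Phi|\le\gamma/4$ and
$$\Phi(t)-\Phi(s)=\frac2n\int_s^t\big[\Delta-\kappa\sin\chi+O(\alpha)\big]dt'+o(1),\qquad\Delta=\tfrac18\alpha\varepsilon^2n(\rho_1-\rho_2).\tag{19}$$
Decrease $\alpha_0$ so that the term $O(\alpha)$ is at most $\gamma\kappa/2$ in absolute value.

If $\Delta\ge(1+\gamma)\kappa$, the integrand is always at least $\gamma\kappa/2$. Hence $\Phi(t)\ge\gamma\kappa t/n-o(1)$.

Suppose instead that $\Delta\le(1-\gamma)\kappa$. While $\Phi$ lies in $[\frac\pi2-\frac\gamma4,\frac\pi2]$, we have $\sin\chi\ge1-\gamma/2$, so the integrand is nonpositive. During such a stay $\Phi$ can increase by only $o(1)$, and so it cannot cross this interval. The symmetric argument applies at $-\frac\pi2$. Hence $|\Phi|<\frac\pi2$ throughout.

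Together, the two cases give the main result.

**Theorem 2.** *Fix $m,d,\lambda,\gamma,\Lambda$ and $\kappa$ satisfying (15), and then fix a sufficiently small $\alpha>0$. Consider two areas of $n$ buses each, as defined in Section III-C, with $\rho_1\ge\rho_2$. Join them by one tie of relative strength $\kappa$, and let*
$$\boxed{\;n_c=\frac{8\kappa}{\alpha\,\varepsilon^2\,(\rho_1-\rho_2)}\;}\tag{20}$$
*with $n_c=\infty$ if $\rho_1=\rho_2$. Then w.o.p. the angles within each area differ by at most $\gamma/4$, and:*

*(a) if $n\le(1-\gamma)n_c$, then $|\chi(t)|<2$, so the tie does not slip;*

*(b) if $n\ge(1+\gamma)n_c$, then $\chi(t)\ge\gamma\kappa t/n-1$, so the areas lose synchrony in time $O(n)$ and continue to drift apart.*

### E. Interpretations

(a) *The failure is caused by the losses.* The linear model predicts a variance of at most $\varepsilon/\kappa$ for the tie angle, at every size. The sine nonlinearity alone does not cause slipping either. If the conductances are deleted from the dynamics of the same network, the coherence argument still applies, and (5) gives (19) with $\Theta=\bar\varphi$ and $\Delta=0$.

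(b) *Topological invariance postpones the failure.* The terms $\alpha\varepsilon(n-1)$ cancel in (19) because they do not depend on topology. If the areas instead have noise intensities $\varepsilon$ and $\varepsilon/2$, these terms do not cancel. Equation (18) then gives slipping already at sizes of order $1/(\alpha\varepsilon)$.

(c) *The total loss gives no warning.* At the threshold, the linear formula for each area's average loss still has relative error only $O(\varepsilon)$. Its absolute error, however, is comparable to the capacity of the tie.

## IV. Examples

We use Friedman's theorem [14]: for fixed $d\ge3$, a random $d$-regular graph on an even number $n$ of vertices has $\lambda_2\ge d-2\sqrt{d-1}-o(1)$ with probability tending to one.

**Sparse areas.** For a random $d$-regular graph, $\rho\to2/d$ in probability. Indeed, almost every line has a tree neighborhood of any fixed radius. Shorting together all buses outside that neighborhood, and letting the radius grow, gives $R_e\ge2/d-o(1)$ for almost every line. Foster's identity and $R_e\le1$ then give the limit.

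For areas of degrees 3 and 6, and a tie satisfying (15), it follows that
$$n_c=(24+o(1))\frac{\kappa}{\alpha\varepsilon^2}.$$
Two random areas of degree 3 remain locked at twice this size. Making one of them more highly connected can therefore destroy synchrony.

**Identical lines.** Condition (15) does not require a weak tie if the areas are well connected. For $\ell\ge\lambda\ge1/m$,
$$|k_\ell(t)|\le\frac{e^{-t/2m}}{\sqrt{m\ell-1/4}},\qquad\text{so}\qquad\Gamma\le3\sqrt{m/\lambda}.$$
Take $\lambda=d_0/2$ and $d=4d_0$, with $d_0\ge16$ sufficiently large in terms of $m$. Then (15) holds with $\kappa=2$ and $\gamma=\frac12$.

Put $\Lambda=50d_0$, and let $n$ be the largest even integer not exceeding $\Lambda/(\alpha\varepsilon^2)$. By Friedman's theorem, we can choose area 1 to be $d_0$-regular with $\lambda_2\ge d_0/2$, and area 2 to be $4d_0$-regular with $\lambda_2\ge2d_0$. Foster's identity, the Cauchy–Schwarz inequality and $R_e\le2/\lambda_2$ give
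$$\rho_1\ge\frac{2(n-1)^2}{d_0n^2}\ge\frac3{2d_0},\qquad\rho_2\le\frac1{d_0},\qquad \mathcal P_1-\mathcal P_2\ge6.$$

Join the areas by an ordinary line. We may also attach any further network, by one more ordinary line, to the tie's end in area 1. Then $|p_1|\le2(1+2\alpha)$ and $|p_2|\le1+2\alpha$. For small $\alpha$, (18) gives $\Phi(t)\ge2t/n-o(1)$. This proves the following.

**Corollary 1.** *For every $m>0$ there are $d_1$, $C$ and $\alpha_0>0$ with the following property. Fix $\alpha\in(0,\alpha_0]$. For all small $\varepsilon$ and every $N\ge C/(\alpha\varepsilon^2)$, there is a connected network of $N$ identical generators and identical lines, with degrees at most $d_1$, in which w.o.p. the angle across one line is at least $\alpha\varepsilon^2t/C-1$. There is also such a network with $N\le C/(\alpha\varepsilon^2)$ and $R\le2$.*

The last assertion refers to the two areas and their tie alone. It shows that the exponent $2$ in Theorem 1 cannot be increased.

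## V. Conclusions

Within this model, the concern raised in [1] is justified: synchronization by power flows does not scale to all networks. For every sufficiently small positive ratio of resistance to reactance, arbitrarily weak noise splits some bounded-degree networks of identical components. The size and time required are of order $1/(\alpha\varepsilon^2)$. For identical lines, bounded degree and at most logarithmic resistance diameter, the linear theory is valid up to almost that size.

We have not determined the critical exponent for networks with large resistance diameter, such as long chains. The threshold (20) is proved only for expanders, and the constants $\alpha_0$ and $\varepsilon_0$ are not evaluated. Loads, voltage dynamics and secondary control are outside the model.

## Appendix

### Proof of Lemma 1

For $\ell\le1/(8m)$, the characteristic roots satisfy $s_+\in[-2\ell,-\ell]$ and $s_-\in[-1/m,-1/(2m)]$, and
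$$k_\ell(t)=\frac{e^{s_+t}-e^{s_-t}}{\sqrt{1-4m\ell}}.$$
On the remaining compact range of $\ell$, the oscillator is uniformly exponentially stable. Hence
$$|k_\ell|\le Ce^{-c\ell t},\qquad \ell|k_\ell|+\sqrt\ell\,|\dot k_\ell|\le C(e^{-ct}+\ell e^{-c\ell t}).$$

The supremum of $\ell e^{-c\ell t}$ over $\ell\in[\lambda_2,2d]$ is at most $\min(2d,C/t)$. For $t\ge1/(c\lambda_2)$, it equals $\lambda_2e^{-c\lambda_2t}$. Since $\lambda_2\ge1/(NR)$ by (2), its integral over time is at most $C\log(2NR)$. Duhamel's formula now gives the first bound, for both equations. The second follows from
$$\tfrac12\tfrac{d}{dt}\big(m\|\dot y\|^2+\|\nabla y\|^2\big)=-\|\dot y\|^2+\langle f,\dot y\rangle\le\tfrac14\|f\|^2 .$$

Multiplying the equation for $k_\ell$ by $\dot k_\ell$ and by $k_\ell$, and integrating, gives
$$\int_0^\infty\dot k_\ell^2\,dt=\frac1{2m},\qquad\int_0^\infty k_\ell^2\,dt=\frac1{2\ell}.$$
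The variance of $\langle\psi_i,X(t)\rangle$ is $2\varepsilon\int_0^tk_{\lambda_i}^2$. Thus (4) holds with $a_i=2\lambda_i\int_t^\infty k_{\lambda_i}^2$. ∎

### Proof of Lemma 2

Distinct modes are independent. The integrals above therefore give
$$\operatorname{Cov}X\preceq\varepsilon L^+,\qquad\operatorname{Cov}\nabla X\preceq\varepsilon I,\qquad\operatorname{Cov}V\preceq(\varepsilon/m)I.$$

Let $f_x$ be a homogeneous polynomial of degree $k\le4$, with bounded coefficients, in the values of $\nabla X$ on the lines at $x$. Each line enters at most two of these polynomials. The Gaussian Poincaré inequality gives
$$\operatorname{Var}\langle\psi,f\rangle\le C\varepsilon^k\|\psi\|^2.$$
Taking $\psi=\mathbf 1$ and $\psi=\psi_i$, we obtain
$$\operatorname{Var}\sum_xf_x\le C\varepsilon^kN,\qquad\mathbb E\|f-\mathbb Ef\|_{-1}^2\le C\varepsilon^k\operatorname{tr}L^+\le C\varepsilon^kNR.$$
The same variance bound, with $k=4$, holds for $\sum_xV_x^4$. It holds for $\sum_xX_x^4$ when $\lambda_2$ is bounded below. Also $\mathbb EG=0$, because $G$ is odd.

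A polynomial $H$ of degree at most 6 in Gaussian variables satisfies
$$\mathbb P(|H|>s\,\mathbb E|H|)\le Ce^{-cs^{1/3}}$$
with absolute constants, by hypercontractivity [15, Chs. 5–6]. Apply this to the scalar quantities and squared norms above. At any fixed time, (a) and (b) then hold with $K/2$ in place of $K$, except with probability $CN\exp(-cK^{1/3})$.

Take a union bound over a grid of mesh $\varepsilon^{100}$ in $[0,\exp(\varepsilon^{-c})]$, with $c$ sufficiently small. With overwhelming probability, each $W_x$ varies by at most $\varepsilon^{45}$ on each grid interval. The linear equations then show that each coordinate of $X$ and $V$ varies by at most $\varepsilon^{40}$ there. Since $N,R\le\varepsilon^{-3}$, and the means are Lipschitz in time with constant at most $\varepsilon^{-20}$, the bounds extend to all times.

For (c), the exponential martingale inequality gives Gaussian tails for the maximal increment of $\mathcal M$ between any two integer times. It also gives Gaussian tails, with variance parameter $a/2$, for $\sqrt\ell\int_0^te^{-\ell(t-s)}d\mathcal M(s)$ at fixed $t$. A union bound over pairs of integers proves the first inequality, and the grid argument proves the second. ∎

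## References

[1] B. Bamieh and D. F. Gayme, "The price of synchrony: Resistive losses due to phase synchronization in power networks," *Proc. American Control Conference*, 2013; arXiv:1209.6579.

[2] E. Tegling, B. Bamieh and D. F. Gayme, "The price of synchrony: Evaluating the resistive losses in synchronizing power networks," *IEEE Trans. Control Netw. Syst.* 2, 254–266, 2015.

[3] E. Tegling, D. F. Gayme and H. Sandberg, "Performance metrics for droop-controlled microgrids with variable voltage dynamics," arXiv:1601.08023.

[4] A. Plietzsch et al., "Linear response theory for renewable fluctuations in power grids with transmission losses," arXiv:1903.09585.

[5] F. Dörfler and F. Bullo, "Synchronization and transient stability in power networks and non-uniform Kuramoto oscillators," arXiv:0910.5673.

[6] C. Balestra et al., "Multistability in lossy power grids and oscillator networks," arXiv:1908.10054.

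[7] R. Delabays, S. Jafarpour and F. Bullo, "Multistability and anomalies in oscillator models of lossy power grids," arXiv:2202.02439.

[8] B. Schäfer et al., "Escape routes, weak links, and desynchronization in fluctuation-driven networks," *Phys. Rev. E* 95, 2017.

[9] E. Moro and A. Sánchez, "Noise effects on synchronized globally coupled oscillators," arXiv:cond-mat/9802300.

[10] R. Lauter, A. Mitra and F. Marquardt, "From Kardar–Parisi–Zhang scaling to explosive desynchronization in arrays of limit-cycle oscillators," arXiv:1607.03696.

[11] H. Sakaguchi, S. Shinomoto and Y. Kuramoto, "Mutual entrainment in oscillator lattices with nonvariational type interaction," *Prog. Theor. Phys.* 79, 1988.

[12] M. Kardar, G. Parisi and Y.-C. Zhang, "Dynamic scaling of growing interfaces," *Phys. Rev. Lett.* 56, 1986.

[13] J. H. Chow and P. V. Kokotović, "Time scale modeling of sparse dynamic networks," *IEEE Trans. Automat. Control* 30, 1985.

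[14] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.* 195, 2008.

[15] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
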